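\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTs}{\mathrm{OPT}_{\mathrm{seq}}}
\newcommand{\DS}{\mathrm{DS}_{\delta,K}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Restricted Adaptivity on Unrelated Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

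\begin{document}
\maketitle

\begin{abstract}
We study the non-preemptive scheduling of independent stochastic jobs on $m$ unrelated machines so as to minimize the expected makespan. In a $\delta$-delay policy a reassigned job must wait for time $\delta$, and in a $\tau$-shift policy jobs are reassigned only at multiples of $\tau$. When $\delta$ and $\tau$ are of the order of the optimal expected makespan, these restrictions are known to cost a factor $\Theta(\log\log m)$ on identical machines. We prove that on unrelated machines they cost a factor $\Theta\big(\sqrt{\log m/\log\log m}\big)$ in the worst case, the square root of the factor lost by fixed assignments. More generally, if $\delta$ or $\tau$ is $\kappa$ times the optimum, where $\varepsilon\le\kappa\le(\log m)^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the factor is $\Theta\big(\sqrt{\kappa\log m/\log\log m}\big)$. The upper bound is attained by a randomized policy that runs in expected polynomial time for explicitly given finite distributions. It gives an $\mathcal{O}\big(\sqrt{\log m/\log\log m}\big)$-approximation of the optimal non-anticipatory policy, improving on the previous guarantee of $\mathcal{O}(\log m/\log\log m)$.
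\end{abstract}

\section{Introduction}

When the durations of tasks are uncertain, a plan that is fixed in advance is easy to carry out, but it cannot recover from bad luck. A dispatcher who revises the plan at every instant does much better. In practice, however, moving a task takes preparation, and plans are often revised only at scheduled meetings. Motivated by surgery planning, Sagnol and Schmidt genannt Waldschmidt~\cite{SS21} proposed two classes of policies that model these frictions. They analyzed them on identical machines and suggested other machine environments for future work. Resources are indeed seldom interchangeable: an operating room may be equipped for some procedures only, and a team may be faster at one procedure than at another. In this paper we determine what restricted adaptivity can achieve when processing times depend arbitrarily on the machine.

We consider the problem $R\,||\,\E[C_{\max}]$. There is a set $\J$ of $n$ jobs and a set $\M$ of $m$ machines. Each job must run without interruption on one of its eligible machines, of which it has at least one. If machine $i$ is eligible for job $j$, the processing time is a non-negative random variable $P_{ij}$ with known distribution and finite mean. The vectors $(P_{ij})_i$ of different jobs are independent. All assignments and sums below involve eligible pairs only. A \emph{non-anticipatory policy} decides over time which jobs to start on which idle machines, using only what it has observed so far. We write $\OPT$ for the infimum of the expected makespan over these policies, and we assume $\OPT>0$. A \emph{fixed assignment policy} chooses the machine of every job at time $0$. The following classes lie between the two.

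\begin{definition}[\cite{SS21}]\label{def:classes}
Consider a non-anticipatory policy that assigns every job to a machine at time $0$, starts each job on the machine to which it is currently assigned, and may reassign jobs that have not started. It is a \emph{$\delta$-delay policy} if a job reassigned at time $t$ never starts before $t+\delta$. It is a \emph{$\tau$-shift policy} if all reassignments take place at integer multiples of $\tau$.
\end{definition}

Policies may leave machines idle and may be randomized. The reassignments of a $\tau$-shift policy at time $k\tau$ precede the job starts at that time. The \emph{price} of a class of policies is the supremum, over all instances with $m$ machines, of the best expected makespan in the class divided by $\OPT$.

It is convenient to use a second benchmark. A \emph{sequential policy} assigns the jobs to machines one at a time, in an order of its choice, and learns $P_{ij}$ as soon as it assigns $j$ to $i$. Its cost is the expected maximum load, and $\OPTs$ is the infimum of this cost. A sequential policy can imitate a non-anticipatory one by assigning the jobs in the order in which they start. Hence $\OPTs\le\OPT$.

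\subparagraph{Related Work}
For deterministic jobs on unrelated machines, Lenstra, Shmoys and Tardos~\cite{LST90} gave a $2$-approximation, which Shmoys and Tardos~\cite{ST93} extended to assignments with costs. For stochastic jobs, most work compares with the best fixed assignment. Constant factors against this benchmark are due to Kleinberg, Rabani and Tardos~\cite{KRT00} for identical machines and to Gupta, Kumar, Nagarajan and Shen~\cite{GKNS21} for unrelated machines.

Less is known against adaptive benchmarks. On identical machines, Graham's list scheduling~\cite{G66} is a $2$-approximation, whereas fixed assignments can lose a factor $\Omega(\log m/\log\log m)$, see~\cite{GKNS21}. Eberle, Gupta, Megow, Moseley and Zhou~\cite{EGMMZ23} showed how to compute a fixed assignment of value $\mathcal{O}(\log m/\log\log m)\cdot\OPTs$ on unrelated machines. They also gave an adaptive constant-factor approximation for related machines. Finding an efficient adaptive policy that beats fixed assignments on unrelated machines is stated as an open problem by Alem\'an Espinosa, Garg, Ibrahimpur, Olver and Swamy~\cite{AGIOS26}.

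The closest work to ours is~\cite{SS21}. It shows that both classes of Definition~\ref{def:classes} have price $\Theta(\log\log m)$ on identical machines when $\delta,\tau=\Theta(\OPT)$. The policy given there needs only the expected processing times. It repeatedly distributes the waiting jobs over the available machines, which squares the normalized remaining volume each time. This uses the fact that any machine can take over any job. A different form of limited adaptivity is studied in~\cite{AGIOS26} for identical and related machines: a few machines are reserved for each job, and one of them is chosen after all sizes have been revealed. Trade-offs between rounds and maximum load are also classical for balls and bins~\cite{ACMR98}.

\subparagraph{Our Contribution}
We determine the price of both classes on unrelated machines.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$, let $m$ be sufficiently large and let $\varepsilon\le\kappa\le(\log m)^{1-\varepsilon}$. On $m$ unrelated machines, the price of $\delta$-delay policies with $\delta=\kappa\cdot\OPT$ and the price of $\tau$-shift policies with $\tau=\kappa\cdot\OPT$ are both
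\[
\Theta\left(\sqrt{\frac{\kappa\log m}{\log\log m}}\right),
\]
where the hidden constants depend only on $\varepsilon$.
\end{theorem}

The table compares the case $\kappa=\Theta(1)$ with the known prices. Identical and unrelated machines have the same price for fixed assignments, but their prices under restricted adaptivity are exponentially far apart. Our lower bound holds already for Bernoulli jobs with eligibility constraints.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & identical machines & unrelated machines\\ \hline
fixed assignment & $\Theta(\log m/\log\log m)$ \cite{GKNS21,EGMMZ23} & $\Theta(\log m/\log\log m)$ \cite{GKNS21,EGMMZ23}\\
$\delta,\tau=\Theta(\OPT)$ & $\Theta(\log\log m)$ \cite{SS21} & $\Theta\big(\sqrt{\log m/\log\log m}\big)$
\end{tabular}
\end{center}

The upper bound is constructive and holds against $\OPTs$. To our knowledge it is the first $o(\log m/\log\log m)$-approximation for $R\,||\,\E[C_{\max}]$ against the optimal non-anticipatory policy, even if adaptivity is not restricted. It also answers the question from~\cite{AGIOS26} mentioned above.

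\begin{corollary}\label{cor:approx}
For distributions with explicitly given finite supports, there is a randomized non-anticipatory policy for $R\,||\,\E[C_{\max}]$ with expected polynomial running time and expected makespan $\mathcal{O}\big(\sqrt{\log m/\log\log m}\big)\cdot\OPTs$.
\end{corollary}

We build on several known tools. Effective sizes and the separate treatment of exceptionally long realizations were brought to load balancing in~\cite{KRT00}. Machine-dependent effective sizes, rounded with~\cite{ST93}, appear in~\cite{GKNS21}. Interrupting an adaptive policy to control its exceptional realizations is an idea from~\cite{EGMMZ23}. Our tail bounds use the symmetric polynomials of~\cite{SSS95} and an argument in the spirit of witness trees, see~\cite{MRS01}. There are two main new ingredients. The first shows that the assignment LP stays feasible when randomly chosen machines become more risk-averse (Lemma~\ref{lem:tolerance}). The second uses this to give a job that is repeatedly blocked many alternative placements.

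\subparagraph{Organization}
Section~\ref{sec:upper} presents the policy and its guarantee. Section~\ref{sec:lower} proves the lower bound and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists open questions. The appendix contains two probabilistic tools, the full proofs of the two lemmas that are sketched in Section~\ref{sec:upper}, the running time, and a table of notation.

\section{Upper Bound}\label{sec:upper}

In this section we analyze the policy $\DS$ (``discover and spread'') of Definition~\ref{def:policy}.

\begin{theorem}\label{thm:upper}
Let $m$ be sufficiently large, let $\delta>0$, and let $K$ be an integer with
\[
(\ln\ln m)^5\le K\le\sqrt{\ln m/\ln\ln m}.
\]
Then $\DS$ is both a $\delta$-delay and a $\delta$-shift policy, and its expected makespan is
\[
\mathcal{O}\left(\frac{\log m}{K\log K}\cdot\OPTs+K\delta\right).
\]
For rational input with explicitly given finite supports, it runs in expected polynomial time.
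\end{theorem}

The idea is as follows. Every machine has a \emph{level} that measures its aversion to risk, and jobs are assigned by an LP that depends on the levels. A machine that fails to finish its list in a round is promoted to the next level. Promotions are so rare that the LP is likely to stay feasible. After $\mathcal{O}(K)$ rounds, a job that is still waiting has typically seen $K$ promotions, so it has met $K$ different pairs of a machine and a level. In $\mathcal{O}(K)$ further rounds it tries these pairs at random. The probability that all tries fail is $K^{-\Omega(K^2)}$, which is polynomially small in $m$ once $K$ is of order $\sqrt{\log m/\log\log m}$. For smaller $K$ we compensate with longer rounds.

\medskip
We use the parameters
\[
L:=\left\lceil\frac{256\ln m}{K^2\ln K}\right\rceil,\qquad H:=\lceil\log_2\ln m\rceil,\qquad \theta:=\frac1{LK},\qquad \eta:=\frac{1}{\lfloor K^{1/4}\rfloor},
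\]
and, for integers $h\ge0$,
\[
\lambda_h:=2^h\ln K,\qquad p_h:=e^{-6\lambda_h}.
\]
Since $K^2\ln K\le\ln m$, we have $L\ge256$ and $LK=\mathcal{O}(\log m/(K\log K))$. We take $m$ so large that $H\le K^{1/4}$ and that $K$ exceeds a suitable absolute constant.

Given a \emph{scale} $T>0$, define the truncated and the exceptional part of a processing time by
\[
X_{ij}:=\frac1n\left\lfloor\frac{nP_{ij}}{T}\right\rfloor\one\{P_{ij}\le T\},\qquad Y_{ij}:=\frac{P_{ij}}{T}\,\one\{P_{ij}>T\}.
\]
Then $X_{ij}\in[0,1]$ and
\begin{equation}\label{eq:split}
X_{ij}+Y_{ij}\le P_{ij}/T\le X_{ij}+Y_{ij}+1/n.
\end{equation}
Let $c_{ij}:=\E[Y_{ij}]$. The \emph{effective size} at level $h$ is
\[
b_{ij}(0):=\E[X_{ij}],\qquad b_{ij}(h):=\frac1{\lambda_h}\ln\E\big[e^{\lambda_hX_{ij}}\big]\quad(h\ge1).
\]
It lies in $[0,1]$, and it is non-decreasing in $h$ by Jensen's inequality. For a vector $\hh=(h_i)_{i\in\M}$ of levels, $\LP(\hh)$ is the system
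\[
\sum_i x_{ij}=1\ \ (j\in\J),\qquad \sum_j b_{ij}(h_i)\,x_{ij}\le8\ \ (i\in\M),\qquad \sum_{i,j}c_{ij}x_{ij}\le1,\qquad x\ge0.
\]
It always refers to all jobs, including those that are already completed. If it is feasible, it remains so when levels are lowered.

Shmoys and Tardos~\cite{ST93} showed that a fractional assignment can be rounded in polynomial time so that its cost does not increase and the load of each machine grows by at most the largest job size. Thus, if $\LP(\hh)$ is feasible, we obtain an assignment $\sigma:\J\to\M$ with
\begin{equation}\label{eq:sigma}
\sum_{j:\,\sigma(j)=i}b_{ij}(h_i)\le9\quad(i\in\M),\qquad\qquad\sum_{j\in\J}c_{\sigma(j)j}\le1.
\end{equation}
We compute it by a fixed deterministic rule from $T$ and $\hh$, and we denote it by $\sigma^{\hh}$.

\begin{definition}[Round]\label{def:round}
A \emph{round} begins at a multiple of $\delta$ at which all machines are idle. The machines receive disjoint ordered lists of unstarted jobs, and these jobs are reassigned accordingly. After waiting for time $\delta$, each machine $i$ works through its list. It stops when the list is finished, or when the values $X_{ij}$ of the jobs it has completed in this round sum to at least $L$. If this sum reaches $L$, the machine \emph{overflows}. In an \emph{uncapped} round every machine finishes its list. A round ends at the first multiple of $\delta$ strictly after all machines have stopped.
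\end{definition}

A policy that consists of rounds, starting from an arbitrary initial assignment, is both a $\delta$-delay and a $\delta$-shift policy.

\begin{definition}[Policy $\DS$]\label{def:policy}
The policy makes \emph{attempts} with scales $T=\delta/L$, $2\delta/L$, $4\delta/L,\dots$ until an attempt is not aborted. Jobs run in an aborted attempt stay completed. An attempt has three parts.

\smallskip
\emph{Discovery phase.} Initially every machine has level $h_i=0$. Each round will be classified, for every job, as large, marked or clear. A job is \emph{active} as long as it has not started and has had fewer than $K$ large rounds and fewer than $K$ marked rounds in this attempt. For $k=1,\dots,6K$, do the following.
\begin{enumerate}
\item If some level is at least $H$ or $\LP(\hh)$ is infeasible, abort. Otherwise set $\sigma_k:=\sigma^{\hh}$.
\item Round $k$ is \emph{large} for $j$ if $b_{ij}(h_i)>\theta$, where $i=\sigma_k(j)$. The \emph{candidates} of machine $i$ are the active jobs $j$ with $\sigma_k(j)=i$ for which the round is not large.
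\item If $h_i\ge1$, the list of $i$ contains all its candidates. If $h_i=0$, greedily choose an inclusion-maximal set $B_{ik}$ of candidates with $\sum_{j\in B_{ik}}b_{ij}(0)\le\eta$. The list then contains $B_{ik}$, and it contains every other candidate independently with probability $\eta$. Execute a round with these lists, in any order.
\item Let $q_i$ be the probability that $i$ overflows in this round, given the history before the lists were drawn. If $i$ has overflowed, \emph{promote} it, that is, increase $h_i$ by one. Otherwise promote it with probability $(p_{h_i}-q_i)/(1-q_i)$, using an independent coin.
\item If round $k$ is not large for $j$, it is \emph{marked} for $j$ if $\sigma_k(j)$ was promoted, and \emph{clear} for $j$ otherwise.
\end{enumerate}

\emph{Spreading phase.} Let $\J_{\mathrm{large}}$ be the set of unstarted jobs with at least $K$ large rounds. Let $F$ be the set of the other unstarted jobs with at least $K$ marked rounds. Each of the first $K$ marked rounds $k$ of a job $j\in F$ gives it a \emph{slot} $(i,h)$, where $i=\sigma_k(j)$ and $h$ is the level of $i$ at the beginning of round $k$. Execute $4K$ rounds. In each of them, every unstarted job of $F$ draws one of its slots $(i,h)$ independently and uniformly, and joins the list of $i$. Each list is sorted by non-increasing level of the drawn slots, with ties broken by job index.

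\smallskip
\emph{Final round.} Give every $j\in\J_{\mathrm{large}}$ to one of the machines $\sigma_1(j),\dots,\sigma_{6K}(j)$, so that no machine gets more than $54LK$ of these jobs. Call all other unstarted jobs \emph{leftover}, and give each leftover job $j$ to $\sigma_1(j)$. Execute an uncapped round.
\end{definition}

The short lists at level $0$ are needed because a machine that received its full share in each of $6K$ rounds could be very likely to overflow at some point. We first check that the policy is well defined. Here and below we use that, given any history, the unstarted jobs are still independent and have their original distributions.

\begin{lemma}\label{lem:defined}
In step~4 we always have $q_i\le p_{h_i}$. The assignment of $\J_{\mathrm{large}}$ required in the final round exists.
\end{lemma}

\begin{proof}
Machine $i$ overflows exactly if the sum of $X_{ij}$ over its whole list is at least $L$. Let $h=h_i\ge1$. By~\eqref{eq:sigma} and Markov's inequality for the exponential moment, $q_i\le e^{-\lambda_h(L-9)}\le p_h$. If $h_i=0$, the sum is a sum of independent $[0,1]$-valued variables, one for each candidate, and its mean is at most $\eta+9\eta$. Lemma~\ref{lem:sym} gives $q_i\le(10\eta)^L/L!\le\eta^L\le p_0$.

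For the second claim, split each $j\in\J_{\mathrm{large}}$ equally among the machines $\sigma_k(j)$ of its first $K$ large rounds. By~\eqref{eq:sigma}, $\sigma_k$ gives a machine at most $9/\theta$ jobs for which round $k$ is large. So each machine fractionally receives at most $6K\cdot(9/\theta)/K=54LK$ jobs. The claim follows from the integrality of network flows.
\end{proof}

The extra coin in step~4 makes the levels evolve in a way that does not depend on the jobs.

\begin{observation}\label{obs:levels}
Given the history before a discovery round, the machines are promoted independently in this round, and machine $i$ is promoted with probability exactly $p_{h_i}$.
\end{observation}

The analysis rests on three lemmas. Each concerns a single attempt and holds conditionally on everything that happened before this attempt.

\begin{lemma}\label{lem:abort}
If $T\ge64\,\OPTs$, the attempt is aborted with probability at most $1/4$.
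\end{lemma}

\begin{lemma}\label{lem:discovery}
For every $T$ and every job $j$, the probability that the attempt is not aborted and $j$ is active after the discovery phase is at most $1/m$.
\end{lemma}

\begin{lemma}\label{lem:spreading}
For every $T$, given any outcome of the discovery phase without abort, each job of $F$ is unstarted after the spreading phase with probability at most $1/m$.
\end{lemma}

Before proving the lemmas, we derive the guarantee from them.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider an attempt with scale $T$. It has at most $10K+1$ rounds. Each round lasts at most $2\delta$ plus the longest busy time of a machine. By~\eqref{eq:split}, the busy time of machine $i$ is at most $T\big(1+\sum_jX_{ij}+\sum_jY_{ij}\big)$, where the sums are over the jobs that it runs in the round.

In a capped round we have $\sum_jX_{ij}\le L+1$. In the final round this sum is at most $54LK$ plus the total truncated size of all leftover jobs. A leftover job is active after the discovery phase or belongs to $F$. By Lemmas~\ref{lem:discovery} and~\ref{lem:spreading}, each job is therefore leftover with probability at most $2/m$. The assignment $\sigma_1$ is deterministic, so by~\eqref{eq:sigma} the expected total truncated size of the leftover jobs is at most $(2/m)\cdot9m=18$.

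The decision to start a job does not depend on its own processing time. Hence the expected sum of $Y_{ij}$ over all jobs run in the attempt equals the expected sum of the corresponding $c_{ij}$. Each such job runs on a machine $\sigma_k(j)$, so the latter sum is at most $6K$ by~\eqref{eq:sigma}. Altogether, the attempt has expected duration $\mathcal{O}(K\delta+LKT)$. This is $\mathcal{O}(LKT)$, because $\delta\le LT$.

Let $T^*$ be the first scale in the sequence that is at least $64\,\OPTs$. Then $T^*\le\delta/L+128\,\OPTs$, and the smaller scales sum to at most $T^*$. By Lemma~\ref{lem:abort}, the attempt with scale $2^aT^*$ takes place with probability at most $4^{-a}$. The expected makespan is thus
\[
\mathcal{O}(LK)\cdot\Big(T^*+\sum_{a\ge0}4^{-a}2^aT^*\Big)=\mathcal{O}(LK\cdot\OPTs+K\delta).
\]
The running time is verified in Appendix~\ref{app:proofs}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
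Let $\delta:=\frac1m\sum_j\min_i\E[P_{ij}]$. Every sequential policy has expected total load at least $m\delta$, so $\delta\le\OPTs$. Running each job on a machine that minimizes its expected processing time gives expected makespan at most $m\delta$. This shows $\delta>0$ and settles the case of bounded $m$. For large $m$, apply Theorem~\ref{thm:upper} with $K=\lfloor\sqrt{\ln m/\ln\ln m}\rfloor$.
\end{proof}

We now turn to Lemma~\ref{lem:abort}. This is the only place where the optimum enters. A good policy must cope with the bad luck that occurs naturally on a random subset of the machines. We make this precise by writing the law of its run as a mixture of measures, indexed by level vectors. Under each of them, a machine of high level sees processing times that are biased upwards.

\begin{lemma}\label{lem:tolerance}
Let $(w_h)_{h\ge0}$ be a probability distribution with finite support such that $\sum_{h\ge1}w_he^{2\lambda_h}\le1/2$. Let the entries of $\hh$ be drawn independently from it. If $T\ge64\,\OPTs$, then $\LP(\hh)$ is feasible with probability at least $7/8$.
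\end{lemma}

\begin{proof}
Fix a deterministic sequential policy of cost at most $2\,\OPTs\le T/32$. Halt it immediately after the first step in which the load of some machine exceeds $T$. Let $G$ be the event that this never happens. Let $I_{ij}$ indicate that $j$ is assigned to $i$ in the halted run. On $G$ all jobs are assigned, and in every case
\begin{equation}\label{eq:two}
\sum_jI_{ij}X_{ij}\le2\qquad(i\in\M).
\end{equation}
At most one of the terms $I_{ij}Y_{ij}$ is non-zero, and it is at most the maximum load divided by $T$. Moreover, $I_{ij}$ is independent of $Y_{ij}$. Together with Markov's inequality for $G$, this gives
\begin{equation}\label{eq:Z}
\E[Z]\le\frac1{32}+\frac1{32}=\frac1{16},\qquad\text{where } Z:=1-\one_G+\sum_{i,j}I_{ij}c_{ij}.
\end{equation}

\emph{The mixture.} For $0\le t\le n$, let $\J_i(t)$ be the set of jobs assigned to $i$ in the first $t$ steps of the halted run. Define
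\[
\Phi_i^h(t):=\prod_{j\in\J_i(t)}e^{\lambda_h(X_{ij}-b_{ij}(h))}\quad(h\ge1),\qquad
\Phi_i^0(t):=\frac1{w_0}\Big(1-\sum_{h\ge1}w_h\Phi_i^h(t)\Big).
\]
All these processes are martingales with initial value $1$. By~\eqref{eq:two} we have $0<\Phi_i^h(t)\le e^{2\lambda_h}$ for $h\ge1$. The assumption on $(w_h)$ therefore yields
\begin{equation}\label{eq:base}
\frac1{2w_0}\le\Phi_i^0(t)\le\frac1{w_0}.
\end{equation}
Fix a vector $\hh$. The product $\prod_i\Phi_i^{h_i}(t)$ is again a positive martingale, because each step changes at most one factor, and the past determines which one. Its final value is the density of a probability measure $\Q_{\hh}$ with respect to the true measure $\Pro$. Since $\sum_{h\ge0}w_h\Phi_i^h(n)=1$ for every $i$,
\begin{equation}\label{eq:mixture}
\sum_{\hh}\Big(\prod_iw_{h_i}\Big)\,\Q_{\hh}=\Pro.
\end{equation}

\emph{Effective sizes.} Suppose that the first $t-1$ steps lead the policy to assign $j$ to $i$ in step $t$. Under $\Q_{\hh}$, the conditional law of $P_{ij}$ has density $\Phi_i^{h_i}(t)/\Phi_i^{h_i}(t-1)$ with respect to its original law. If $h_i=0$, this density is at least $1/2$ by~\eqref{eq:base}. The conditional mean of $X_{ij}$ is then at least $b_{ij}(0)/2$. If $h_i\ge1$, the conditional mean is $\psi'(\lambda_{h_i})$, where $\psi(\lambda):=\ln\E[e^{\lambda X_{ij}}]$. As $\psi$ is convex and $\psi(0)=0$, this is at least $\psi(\lambda_{h_i})/\lambda_{h_i}=b_{ij}(h_i)$. Summing over the steps and using~\eqref{eq:two}, we obtain
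\begin{equation}\label{eq:four}
\E_{\Q_{\hh}}\Big[\sum_jI_{ij}b_{ij}(h_i)\Big]\le2\,\E_{\Q_{\hh}}\Big[\sum_jI_{ij}X_{ij}\Big]\le4\qquad(i\in\M).
\end{equation}

\emph{The LP solution.} By~\eqref{eq:Z}, \eqref{eq:mixture} and Markov's inequality, the random vector $\hh$ satisfies $\E_{\Q_{\hh}}[Z]\le1/2$ with probability at least $7/8$. For such a vector, $\Q_{\hh}(G)\ge1/2$ and $\E_{\Q_{\hh}}[\sum_{i,j}I_{ij}c_{ij}]\le1/2$. Together with~\eqref{eq:four}, this shows that $x_{ij}:=\Q_{\hh}(I_{ij}=1\mid G)$ is feasible for $\LP(\hh)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abort}]
After an abort, let the levels continue to evolve as in Observation~\ref{obs:levels}. Let $\hh^*$ be the level vector after $6K$ steps. Its entries are independent and have a common distribution $(w_h)$. For $h\ge1$, a union bound over the steps gives
\[
w_h\le\Pro(h_i^*\ge h)\le6Kp_{h-1}=6Ke^{-3\lambda_h}.
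\]
Hence $\sum_{h\ge1}w_he^{2\lambda_h}\le6K\sum_{h\ge1}K^{-2^h}\le1/2$. By Lemma~\ref{lem:tolerance}, $\LP(\hh^*)$ is infeasible with probability at most $1/8$. Since $\lambda_H\ge\ln m$, some entry of $\hh^*$ is at least $H$ with probability at most $6K/m^2\le1/8$. Levels never decrease, so an abort implies one of these two events.
\end{proof}

Lemma~\ref{lem:discovery} says that the short lists at level $0$ do not hold a job back for long.

\begin{proof}[Proof sketch of Lemma~\ref{lem:discovery}]
We condition on all promotions, which fixes the assignments $\sigma_k$. In a clear round an active job is run with probability at least $\eta/2$. So the jobs that are active after $3K$ rounds form a very sparse random set. If $j$ stays active for another $3K$ rounds, it is kept out of at least $K$ sets $B_{ik}$ that are nearly full and are run completely. These sets consist of small jobs from the sparse set, and it is unlikely that there are enough such jobs. The full proof is in Appendix~\ref{app:proofs}.
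\end{proof}

It remains to analyze the spreading phase. Fix the outcome of the discovery phase. A machine is promoted from a given level at most once, so every slot $(i,h)$ stems from a unique discovery round. With~\eqref{eq:sigma} this gives the following.

\begin{observation}\label{obs:slots}
Every job $j\in F$ has $K$ distinct slots. Each of its slots $(i,h)$ satisfies $0\le h<H$ and $b_{ij}(h)\le\theta$. For every pair $(i,h)$, the sum of $b_{ij}(h)$ over the jobs that have this slot is at most $9$.
\end{observation}

Let $U_t\subseteq F$ be the set of jobs that are unstarted after $t$ spreading rounds, and define
\[
g_t(r):=\max\{\Pro(R\subseteq U_t):R\subseteq F,\ |R|=r\},
\]
with $g_t(r):=0$ for $r>|F|$. This quantity is non-increasing in $r$. We bound it by going backwards in time.

\begin{lemma}\label{lem:recurrence}
Let $\ell:=\lceil\ln K\rceil$ and $\zeta:=K^{-LK/128}$. For $1\le t\le4K$,
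\begin{align}
g_t(r)&\le g_{t-1}(r+L)&&\text{if }r\ge1,\label{eq:r1}\\
g_t(r)&\le\zeta\,g_{t-1}(r)+g_{t-1}(r+\ell L)&&\text{if }r\ge LK,\label{eq:r2}\\
g_t(r)&\le2\zeta\,g_{t-1}(r)&&\text{if }r\ge\ell LK.\label{eq:r3}
\end{align}
\end{lemma}

\begin{proof}[Proof sketch]
A machine on which a job is blocked runs at least $L$ other jobs, and these were unstarted one round earlier. This leads to~\eqref{eq:r1}. A set of $LK$ jobs is very likely to draw at least $\ell$ machines, which leads to~\eqref{eq:r2}. A set of $\ell LK$ jobs is very likely to draw $\Omega(K)$ slots, and all of these are blocked with probability at most $\zeta$. This gives~\eqref{eq:r3}. The full proof is in Appendix~\ref{app:proofs}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spreading}]
We apply~\eqref{eq:r1} $K$ times and then~\eqref{eq:r2} $2K$ times to get
\[
g_{4K}(1)\le g_{3K}(LK)\le\sum_{a=0}^{2K}\binom{2K}{a}\zeta^{2K-a}\,g_K(LK+a\ell L).
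\]
For $a\le K$ we have $\zeta^{2K-a}\le\zeta^K$. For $a>K$, applying~\eqref{eq:r3} $K$ times gives $g_K(LK+a\ell L)\le(2\zeta)^K$. By the choice of $L$,
\[
g_{4K}(1)\le4^K(2\zeta)^K\le\zeta^{K/2}=K^{-LK^2/256}\le1/m.\qedhere
\]
\end{proof}

\section{Lower Bound}\label{sec:lower}

We use many small copies of a Bernoulli instance like those in~\cite{GKNS21,SS21}. Let $d:=\lceil\ln m\rceil$, and let $N$ be the smallest power of $2d$ with $N\ge m$. The instance $I_m$ has $\lfloor m/d\rfloor$ disjoint \emph{groups} of $d$ machines. Each group has its own $N$ jobs, for which exactly the machines of the group are eligible. A job takes time $1$ with probability $1/N$ and time $0$ otherwise.

\begin{theorem}\label{thm:lower}
Let $m$ be sufficiently large and let $0<\kappa\le\ln m/(100\ln\ln m)$. On $I_m$, for $\delta=\kappa\cdot\OPT$, every $\delta$-delay policy and every $\delta$-shift policy has expected makespan
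\[
\Omega\left(\min\{\kappa,\sqrt\kappa\}\cdot\sqrt{\frac{\log m}{\log\log m}}\right)\cdot\OPT.
\]
\end{theorem}

The groups are large enough for list scheduling to finish all of them in constant expected time. They are too small for the squaring of the remaining volume to be reliable, since a single blocked machine can retain a fraction $1/(2d)$ of the jobs. The following two lemmas make this precise.

\begin{lemma}\label{lem:opt}
For sufficiently large $m$, the instance $I_m$ satisfies $1/2\le\OPT\le3$.
\end{lemma}

\begin{lemma}\label{lem:windows}
Let $m$ be sufficiently large, $\delta>0$, $D:=\lceil\delta\rceil$ and $k^*:=\big\lfloor\sqrt{\ln m/(6D\ln(2d))}\big\rfloor$. On $I_m$, every $\delta$-delay policy and every $\delta$-shift policy satisfies $\Pro(C_{\max}\ge k^*\delta)\ge1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:opt}, $D\le3\kappa+1$. The bound on $\kappa$ then ensures $k^*\ge1$, so
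\[
k^*=\Omega\left(\sqrt{\frac{\log m}{(1+\kappa)\log\log m}}\right).
\]
By Lemma~\ref{lem:windows}, the expected makespan is at least $k^*\kappa\cdot\OPT/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Some job has length $1$ with probability at least $1-1/e$, which gives the lower bound. Let $Z_g$ be the number of jobs of length $1$ in group $g$. List scheduling within each group has makespan at most $1+\max_gZ_g/d$. Since $\E[e^{Z_g}]\le e^{e-1}$, Jensen's inequality gives
\[
\E\big[\max_gZ_g\big]\le\ln\sum_g\E[e^{Z_g}]\le\ln m+2\le2d.\qedhere
\]
\end{proof}

A policy may base its decisions in one group on what it sees in the others. We therefore generate the processing times so that the bad events of the groups are independent for every policy.

\begin{proof}[Proof of Lemma~\ref{lem:windows}]
We may assume $k^*\ge1$, which implies $D\le d$. Put $r_k:=N(2d)^{-k}$ for $0\le k\le k^*$. For large $m$ we have $(2d)^{k^*}\le\sqrt m$, so all $r_k$ are integers and are at least $\sqrt m\ge D$.

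Call $[k\delta,(k+1)\delta)$ \emph{window} $k$. For both classes of policies, there is an assignment at the beginning of each window, determined by the past, such that every job started in the window starts on its assigned machine. For a shift policy, take the assignment after the reassignments at time $k\delta$. For a delay policy, take the one before them: a job that is reassigned during the window cannot start in it. In every group, call a machine with the most unstarted jobs under this assignment the \emph{leader} of window $k$. Ties are broken by index.

For each group $g$ and each $k<k^*$, draw an infinite sequence $\omega_{g,k}$ of independent $\operatorname{Bernoulli}(1/N)$ variables. The jobs that start on the leader of $g$ during window $k$ read their processing times from $\omega_{g,k}$, in order. All other jobs use a further independent source. Every job reads an unused entry when it starts, so the execution has the correct distribution.

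Call $g$ \emph{unlucky} if, for every $k<k^*$, the first $r_{k+1}$ entries of $\omega_{g,k}$ contain at least $D$ ones. These entries contain $D$ disjoint blocks of length at least $r_{k+1}/(2D)$. A block of length $z\le N$ contains a one with probability at least $1-e^{-z/N}\ge z/(2N)$. For our blocks this is at least $(2d)^{-(k+1)}/(4D)\ge(2d)^{-(k+3)}$. Hence
\[
\Pro(g\text{ is unlucky})\ge\prod_{k=0}^{k^*-1}(2d)^{-D(k+3)}\ge(2d)^{-3D(k^*)^2}\ge m^{-1/2}.
\]
These events are independent for the $\lfloor m/d\rfloor$ groups. So for large $m$, some group is unlucky with probability at least $1/2$.

We claim that an unlucky group has at least $r_k$ unstarted jobs at the beginning of window $k$, for all $k\le k^*$. This holds for $k=0$. If it holds for some $k<k^*$, the leader has at least $r_k/d=2r_{k+1}$ jobs. It starts at most $r_{k+1}$ of them in the window, because the first $r_{k+1}$ would already take time at least $D\ge\delta$. The others do not start in this window, which proves the claim. In particular, some job does not start before time $k^*\delta$.
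\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Theorem~\ref{thm:lower}, since $\min\{\kappa,\sqrt\kappa\}\ge\sqrt{\varepsilon\kappa}$. For the upper bound, let
\[
K:=\left\lfloor\sqrt{\frac{\ln m}{\max\{1,\kappa\}\ln\ln m}}\right\rfloor.
\]
For large $m$ we have $K\ge(\ln m)^{\varepsilon/3}$. So Theorem~\ref{thm:upper} applies, and $\log K=\Omega(\varepsilon\log\log m)$. As $\OPTs\le\OPT$, both terms of its bound are $\mathcal{O}\big(\sqrt{\kappa\log m/\log\log m}\big)\cdot\OPT$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On unrelated machines, delays or shifts of the order of $\OPT$ cost a factor $\Theta\big(\sqrt{\log m/\log\log m}\big)$. For parameters $\kappa\cdot\OPT$ with $1\le\kappa\le(\log m)^{1-\varepsilon}$, this price grows like $\sqrt\kappa$. Up to constants, the worst case arises from eligibility constraints alone.

Our bounds do not match for $\kappa=o(1)$. In that regime the price is $\Omega\big(\kappa\sqrt{\log m/\log\log m}\big)$ and $\mathcal{O}\big(\sqrt{\log m/\log\log m}\big)$. In particular, the constant guarantee for $\kappa=1/\log\log m$, which is asked for in~\cite{SS21} on identical machines, is impossible under eligibility constraints. We do not know how small $\kappa$ must be for the price on unrelated machines to become constant. It would also be interesting to know whether Lemma~\ref{lem:tolerance} has an analogue for requests that load several resources at once, as in the routing problems of~\cite{EGMMZ23}.

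\appendix

\section{Useful results in probability theory}\label{app:tools}

The first lemma is a form of the method of~\cite{SSS95}.

\begin{lemma}\label{lem:sym}
Let $s\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $z_1,\dots,z_r\in[0,1]$ and $\sum_jz_j\ge s$, then $e_s(z):=\sum_{|S|=s}\prod_{j\in S}z_j\ge1$.
\item[(b)] Let $Z_1,\dots,Z_r$ be $[0,1]$-valued random variables and let $a_1,\dots,a_r\ge0$. If $\E[\prod_{j\in S}Z_j]\le\prod_{j\in S}a_j$ for all sets $S$ of size $s$, then $\Pro(\sum_jZ_j\ge s)\le(\sum_ja_j)^s/s!$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), decrease entries until their sum is $s$. If some entry is fractional, then two entries $z_u,z_v$ are. As a function of these two, $e_s$ has the form $\alpha+\beta(z_u+z_v)+\gamma z_uz_v$ with $\gamma\ge0$. Moving them apart at constant sum, until one is integral, does not increase $e_s$. We end with a $0/1$ vector with $s$ ones, for which $e_s=1$. For (b), part (a) gives $\Pro(\sum_jZ_j\ge s)\le\E[e_s(Z)]\le e_s(a)\le(\sum_ja_j)^s/s!$.
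\end{proof}

\begin{lemma}\label{lem:collision}
Consider $r$ independent random variables, each of which takes any given value with probability at most $\pi$. Let $s$ be an integer with $1\le s\le r/2$ and $s\pi\le1$. The probability that they take at most $s$ distinct values is at most $2^r(s\pi)^{r/2}$.
\end{lemma}

\begin{proof}
If there are at most $s$ distinct values, then some $s$ of the variables already show all of them. For a fixed choice of these variables, this has probability at most $(s\pi)^{r-s}$. There are at most $2^r$ choices.
\end{proof}

\section{Omitted proofs of Section~\ref{sec:upper}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:discovery}]
A \emph{record} $\gamma$ specifies which machines are promoted in each of the $6K$ discovery rounds. It determines whether the attempt is aborted. Fix a record without abort. It determines all assignments $\sigma_k$ and, for every job, which rounds are large, marked and clear. We bound the probability in the lemma conditionally on $\gamma$.

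By Observation~\ref{obs:levels}, given any history that agrees with $\gamma$ before round $k$, the promotions in round $k$ agree with $\gamma$ with a probability $\pi_k$ that depends only on $\gamma$. It is a product with one factor $p_{h_i}$ or $1-p_{h_i}$ per machine, and $\Pro(\gamma)=\prod_{k=1}^{6K}\pi_k$.

\emph{Step 1: the active jobs become sparse.} Let $W$ be the set of jobs that are active after round $3K$, and let $\rho:=e^{-\eta K/2}$. We show that
\begin{equation}\label{eq:sparse}
\Pro(S\subseteq W\mid\gamma)\le\rho^{|S|}\qquad\text{for all }S\subseteq\J.
\end{equation}
We may assume that every job of $S$ is unstarted at the beginning of the attempt and has at least $K$ clear rounds among the first $3K$. Otherwise the left-hand side is zero.

Let $k\le3K$, and condition on a history before round $k$ that agrees with $\gamma$ and in which all jobs of $S$ are active. Let $s_{ik}$ be the number of jobs $j\in S$ with $\sigma_k(j)=i$ for which round $k$ is clear. Suppose that $s_{ik}\ge1$. These jobs are candidates of $i$, and $\gamma$ prescribes that $i$ is not promoted. A machine that is not promoted has not overflowed, so it has run its whole list. For these jobs to stay active, none of them may be on the list. Since $p_{h_i}\le\eta/2$, this has probability at most
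\[
(1-\eta)^{s_{ik}}\le(1-\eta/2)^{2s_{ik}}\le(1-p_{h_i})(1-\eta/2)^{s_{ik}}.
\]
The machines behave independently within the round. Hence the probability that round $k$ agrees with $\gamma$ and all jobs of $S$ stay active is at most $\pi_k(1-\eta/2)^{\sum_is_{ik}}$. We multiply these bounds for $k\le3K$, multiply by $\pi_k$ for $k>3K$, and divide by $\Pro(\gamma)$. As $\sum_{k\le3K}\sum_is_{ik}\ge K|S|$, this proves~\eqref{eq:sparse}.

\emph{Step 2: a job that stays active forces $W$ to be heavy.} Fix the job $j$, and suppose that it is active after round $6K$ with positive probability given $\gamma$. Then it has at least $K$ clear rounds among the rounds $3K+1,\dots,6K$. Let $C$ consist of the first $K$ of these, and write $i_k:=\sigma_k(j)$.

Consider an execution with record $\gamma$ in which $j$ stays active. For $k\in C$, job $j$ is a candidate of $i_k$, and this machine runs its whole list. So $j$ is not on the list, and $i_k$ has level $0$ in round $k$. The maximality of $B_{i_kk}$ gives
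\[
\sum_{u\in B_{i_kk}}b_{i_ku}(0)>\eta-\theta\ge\eta/2.
\]
The sets $B_{i_kk}$ with $k\in C$ are subsets of $W$. They are disjoint, because each is run completely in its round.

For $u\in\J$ define
\[
y_u:=\frac1\theta\max\big\{b_{i_ku}(0):k\in C,\ \sigma_k(u)=i_k,\ b_{i_ku}(0)\le\theta\big\},
\]
where the maximum of the empty set is $0$. These numbers are determined by $\gamma$ and $j$, and they lie in $[0,1]$. By~\eqref{eq:sigma}, $\sum_uy_u\le9K/\theta$. We have just seen that, if $j$ stays active, then $\sum_{u\in W}y_u\ge\eta K/(2\theta)$.

Let $s:=\lfloor\eta K/(2\theta)\rfloor$, so that $s\ge\eta K/(4\theta)=\eta LK^2/4$. By~\eqref{eq:sparse}, Lemma~\ref{lem:sym}(b) applies to $Z_u=y_u\one\{u\in W\}$ with $a_u=\rho y_u$. Using $s!\ge(s/e)^s$ and that $K$ is large, we obtain
\[
\Pro(j\text{ stays active}\mid\gamma)\le\left(\frac{9e\rho K}{\theta s}\right)^s\le\left(\frac{36e\rho}{\eta}\right)^s\le e^{-s\eta K/4}\le e^{-LK^{5/2}/16}.
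\]
This is at most $1/m$, since $LK^{5/2}\ge LK^2\ln K\ge256\ln m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recurrence}]
For the analysis, let every job of $F$, whether started or not, draw a slot and a fresh copy of its processing times in every spreading round. The copy is used only if the job starts in that round. This does not change the distribution of the execution, because the decision to start a job never depends on its own copy. The draws and copies of round $t$ are then independent across jobs and independent of $U_{t-1}$.

Let $\xi_{ij}$ be the copy of $X_{ij}$ in round $t$ if $j$ draws a slot on machine $i$ in this round, and let $\xi_{ij}:=0$ otherwise. By Observation~\ref{obs:slots} and $b_{ij}(0)\le b_{ij}(h)$,
\begin{equation}\label{eq:mean}
\sum_{j\in F}\E[\xi_{ij}]\le9H/K\le1\qquad(i\in\M).
\end{equation}
Fix a set $R\subseteq F$ of size $r$.

\emph{Blocking jobs.} Condition on the slots drawn by $R$ in round $t$, and suppose that they involve distinct machines $i_1,\dots,i_s$. We claim that
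\begin{equation}\label{eq:block}
\Pro(R\subseteq U_t\mid\text{draws of }R)\le g_{t-1}(r+sL).
\end{equation}
If $R\subseteq U_t$, each machine $i_a$ overflows. It runs only jobs from $U_{t-1}\setminus R$, so $\sum_{j\in U_{t-1}\setminus R}\xi_{i_aj}\ge L$. Lemma~\ref{lem:sym}(a) gives
\[
\one\{R\subseteq U_t\}\le\sum_{S_1,\dots,S_s}\one\{R\cup S_1\cup\dots\cup S_s\subseteq U_{t-1}\}\prod_{a=1}^s\prod_{j\in S_a}\xi_{i_aj},
\]
where each $S_a$ ranges over the subsets of $F\setminus R$ of size $L$. A job draws only one machine, so a term vanishes unless the sets $S_a$ are disjoint. For disjoint sets, the indicator has expectation at most $g_{t-1}(r+sL)$, and all factors of the term are independent. The expectation of the right-hand side is therefore at most
\[
g_{t-1}(r+sL)\prod_{a=1}^s\Big(\sum_{j\in F\setminus R}\E[\xi_{i_aj}]\Big)^L.
\]
With~\eqref{eq:mean}, this proves~\eqref{eq:block}.

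\emph{Proof of~\eqref{eq:r1}.} Apply~\eqref{eq:block} with $s=1$.

\emph{Proof of~\eqref{eq:r2}.} A job draws any given machine with probability at most $H/K$, and $4\ell H\le\sqrt K$. By Lemma~\ref{lem:collision}, the probability that $R$ draws at most $\ell$ distinct machines is at most
\[
2^r(\ell H/K)^{r/2}\le K^{-r/4}\le\zeta.
\]
This event is independent of the event $R\subseteq U_{t-1}$, so it contributes at most $\zeta\,g_{t-1}(r)$ to $\Pro(R\subseteq U_t)$. For all other draws, apply~\eqref{eq:block} with $s=\ell$.

\emph{Proof of~\eqref{eq:r3}.} A job draws any given slot with probability at most $1/K$. By Lemma~\ref{lem:collision}, the probability that $R$ draws at most $K/32$ distinct slots is at most
\[
2^r32^{-r/2}\le e^{-r}\le K^{-LK}\le\zeta.
\]
As before, this event contributes at most $\zeta\,g_{t-1}(r)$.

Now condition on draws of $R$ with more than $K/32$ distinct slots. Let $\M'$ be the set of machines drawn by $R$. For $i\in\M'$, let $h_i$ be the highest level of a slot on $i$ drawn by $R$, and put $\nu_i:=\frac12(h_i+1)\ln K$. At most $h_i+1$ of the distinct slots lie on $i$, so
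\begin{equation}\label{eq:nu}
\sum_{i\in\M'}\nu_i\ge\frac{K\ln K}{64}.
\end{equation}
Call a slot $(i,h)$ \emph{relevant} if $i\in\M'$ and $h\ge h_i$. Let $V_i$ be the sum of $\xi_{ij}$ over the jobs $j\in F\setminus R$ that draw a relevant slot on $i$. The lists are sorted by non-increasing level. Hence $R\subseteq U_t$ implies that $V_i\ge L$ for all $i\in\M'$.

For every relevant slot $(i,h)$ of a job $j$, we claim that
\begin{equation}\label{eq:mgf}
\E[e^{\nu_iX_{ij}}]-1\le\sqrt K\,b_{ij}(h).
\end{equation}
If $h_i=0$, convexity gives $e^{\nu_ix}-1\le\sqrt K\,x$ for $x\in[0,1]$, and $b_{ij}(0)\le b_{ij}(h)$. If $h_i\ge1$, then $h\ge1$ and $\nu_i\le\lambda_h$. Jensen's inequality gives $\E[e^{\nu_iX_{ij}}]\le e^{\nu_ib_{ij}(h)}$. Moreover, $2\nu_i\le H\ln K\le\sqrt K$, and hence $\nu_ib_{ij}(h)\le\nu_i\theta\le1$. So~\eqref{eq:mgf} follows from $e^z-1\le2z$ for $z\in[0,1]$.

The jobs are independent, and each draws a single slot. By~\eqref{eq:mgf} and Observation~\ref{obs:slots},
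\begin{align*}
\E\Big[\exp\Big(\sum_{i\in\M'}\nu_iV_i\Big)\Big]
&=\prod_{j\in F\setminus R}\Big(1+\frac1K\sum_{\substack{(i,h)\text{ relevant}\\\text{slot of }j}}\big(\E[e^{\nu_iX_{ij}}]-1\big)\Big)\\
&\le\exp\Big(\frac{9H|\M'|}{\sqrt K}\Big)\le\exp\Big(\sum_{i\in\M'}\nu_i\Big).
\end{align*}
Markov's inequality and~\eqref{eq:nu} now give
\[
\Pro(V_i\ge L\text{ for all }i\in\M')\le\exp\Big(-(L-1)\sum_{i\in\M'}\nu_i\Big)\le K^{-LK/128}=\zeta.
\]
This event is also independent of $U_{t-1}$. It contributes at most another $\zeta\,g_{t-1}(r)$, which proves~\eqref{eq:r3}.
\end{proof}

\subparagraph{Running time of $\DS$}
By Lemma~\ref{lem:abort}, the expected number of attempts is $\mathcal{O}(\log(2+L\cdot\OPTs/\delta))$, which is polynomial in the input size. An attempt solves and rounds at most $6K$ linear programs and computes one flow. The overflow probability $q_i$ is a tail probability of a sum of at most $n$ independent variables with values in $\{0,1/n,\dots,1\}$. It can be computed exactly by convolution. The numbers $\eta$ and $p_h=K^{-6\cdot2^h}$ for $h<H$ are rationals of polynomial length. So all coins can be tossed exactly in expected polynomial time.

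The effective sizes $b_{ij}(h)$ with $1\le h<H$ may be irrational. An implementation replaces each of them by a fixed rational number between $b_{ij}(h)$ and $\min\{1,2b_{ij}(h)\}$, which can be computed in polynomial time. It also replaces the bound $8$ in the LP by $16$. The new LP is feasible whenever $\LP(\hh)$ is, so Lemma~\ref{lem:abort} still holds. Inequality~\eqref{eq:sigma} then holds with $17$ in place of $9$, for both the exact and the rounded sizes. The bound in the final round becomes $102LK$, and the remaining proofs apply with the constants adjusted accordingly.

\section{Overview of notation}

\begin{center}
\begin{tabular}{c|l}
Notation & Description\\ \hline
$\OPT$, $\OPTs$ & Optimal values of non-anticipatory and of sequential policies\\
$K$ & Number of slots per job; an attempt has at most $10K+1$ rounds\\
$T$, $L$ & Scale of an attempt; cap on the truncated load in a round\\
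$X_{ij}$, $Y_{ij}$, $c_{ij}$ & Truncated part, exceptional part, and $\E[Y_{ij}]$\\
$h_i$, $H$ & Level of machine $i$; level at which an attempt is aborted\\
$\lambda_h$, $p_h$ & Risk parameter $2^h\ln K$; promotion probability $e^{-6\lambda_h}$\\
$b_{ij}(h)$ & Effective size at level $h$\\
$\sigma_k$ & Rounded LP solution in discovery round $k$\\
$\theta$, $\eta$ & Threshold for large rounds; sampling rate at level $0$\\
$F$, $U_t$ & Jobs of the spreading phase; those unstarted after $t$ of its rounds\\
$g_t(r)$ & Largest probability that $r$ given jobs all lie in $U_t$\\
$d$, $N$, $k^*$ & Machines per group, jobs per group and number of windows in Section~\ref{sec:lower}
\end{tabular}
\end{center}

\end{document}
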